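# Thompson Sampling: A Cutoff for the Draws of the Optimal Arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the long run, Thompson Sampling draws the optimal arm of a Bernoulli bandit nearly all of the time. We ask when the long run begins. For means bounded away from 1, we show that the algorithm switches abruptly from almost never drawing this arm to almost always drawing it if and only if the entropy of the Lai and Robbins exploration proportions diverges. The time of the switch is given by the Lai and Robbins formula with $\ln T$ replaced by this entropy. The proof rests on a finite-time formula for the expected number of draws of each arm, which has the exact leading constant and is uniform in the number of arms and the gaps.

## 1 Introduction

A Bernoulli bandit problem consists of $K\ge2$ arms with unknown means $\mu_1\ge\dots\ge\mu_K$. In round $t$ an agent draws an arm $A_t$, chosen in the light of the earlier rounds, and collects a Bernoulli reward with mean $\mu_{A_t}$. Write $N_{a,t}$ for the number of draws of arm $a$ in the first $t$ rounds, and $\Delta_a=\mu_1-\mu_a$. The regret is $\mathcal R(T)=\sum_a\Delta_a\mathbb E[N_{a,T}]$. Let
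$$d(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y},\qquad I_a=d(\mu_a,\mu_1).$$
Lai and Robbins [15] showed that a policy with subpolynomial regret on every problem has $\mathbb E[N_{a,T}]\ge(1-o(1))\ln T/I_a$ for each suboptimal arm.

Thompson Sampling [16] gives each mean a uniform prior. In each round it takes a sample $\theta_{a,t}$ from each posterior and draws the arm with the largest sample. Agrawal and Goyal [1] proved that its regret is logarithmic, and Kaufmann, Korda and Munos [13] that it attains the Lai and Robbins bound. The central step of [13], its Proposition 1, says that the optimal arm is not neglected for long: for some $b\in(0,1)$,
$$\sum_{t\ge1}\mathbb P(N_{1,t}\le t^b)<\infty. \tag{1}$$
The proof waits for the suboptimal arms to become saturated one after another, and absorbs the length of this wait into a constant. We ask how long the wait really is, whether it ends gradually or abruptly, and how the draws are allocated in the meantime.

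Later work gives worst-case upper bounds, up to numerical factors [2, 12]. It also gives limit theorems for a fixed number of arms, with fixed gaps [8, 10, 19] or vanishing ones [7]. Garivier, Ménard and Stoltz [9] prove lower bounds which show that broad classes of policies have an initial phase of linear regret. To our knowledge, none of these results locates the end of that phase for Thompson Sampling.

The closest work is that of Han, Khamaru and Zhang [11]. They describe the draws of UCB1 with Gaussian rewards by a fixed-point equation for the common value of the indices, and propose analogous equations for other index policies. Our equation (9) is the one their proposal gives for the exploration function $\ln(T/n)$, of the type introduced by Lai [14]. Thompson Sampling has no deterministic index, and our task is to show that it obeys such an equation nonetheless.

**Contributions.** Suppose that the optimal arm is unique, and put
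$$H=\sum_{a\ge2}\frac1{I_a},\qquad q_a=\frac1{HI_a},\qquad \mathcal E=\sum_{a\ge2}q_a\ln\frac1{q_a},\qquad T^*=H\mathcal E .$$
For large $T$ the algorithm makes about $H\ln T$ suboptimal draws, in the proportions $q_a$. The entropy $\mathcal E$ of these proportions decides whether there is a *cutoff*, a term we borrow from Markov chains [5].

**Theorem 1.** *Fix $\eta\in(0,1)$. Consider any sequence of Bernoulli problems with $\mu_2<\mu_1\le1-\eta$, along which $K$ and the means may vary.*

*(i) If $\mathcal E\to\infty$, then for every $c>0$ Thompson Sampling satisfies*
$$\mathbb E\Big[\max_{t\le cT^*}\big|N_{1,t}-(t-T^*)^+\big|\Big]=o(T^*). \tag{2}$$

*(ii) Conversely, if (2) holds for every $c$ with some sequence tending to infinity in place of $T^*$, then $\mathcal E\to\infty$.*

Theorem 1 follows from Theorem 2, which describes the draws of every arm before and after $T^*$. We also find the asymptotic value of the sum (1) for many arms, and a uniform formula for the regret. Section 2 collects notation and known inequalities, Section 3 contains the analysis, and Section 4 gives these consequences.

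## 2 Preliminaries

- Throughout, $\mu_1\le1-\eta$. Ties are allowed except where $T^*$ appears. The letter $C$ denotes constants that depend only on $\eta$ and on the small parameters $\varepsilon,\beta,\gamma,\delta$ in use. They never depend on $K$, $T$ or the means.

- For $0\le x<y<1$ we have $d(x,y)\ge2(y-x)^2$ and
$$d(x,y)=\int_x^y\frac{s-x}{s(1-s)}\,ds,\qquad \frac{(y-x)^2}{2y}\le d(x,y)\le\frac{(y-x)^2}{y(1-y)}. \tag{3}$$
Thus $d(x,y)$ grows with the interval $[x,y]$ and is at most $\ln\frac1{1-y}$. We write $d^+(x,y)=d(x,y)\mathbf 1_{x<y}$.

- Let $W$ be the Lambert function, defined by $W(u)e^{W(u)}=u$. It is increasing, and $W(u)\sim\ln u$ at infinity. Also $\ln^+u\le2W(u)$, and $W(cu)\le W(u)+\ln c$ for $c\ge1$. For $T,x>0$, the solution $n$ of $nx=\ln(T/n)$ is $\nu(T,x):=W(Tx)/x$. It increases with $T$, and decreases from $T$ to $0$ as $x$ grows. For $c\ge1$,
$$\nu(T,x/c)\le c\,\nu(T,x),\qquad \nu(cT,x)\le\nu(T,x)+\frac{\ln c}x. \tag{4}$$

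- The rewards of all arms are generated in advance, and $\mathcal G$ is the $\sigma$-field they generate. Let $\Sigma_{a,n}$ be the sum of the first $n$ rewards of arm $a$ and $\hat\mu_{a,n}$ their mean. Let $p_{a,n}(y)$ be the mass that the corresponding posterior puts above $y$. Given $\mathcal G$ and the past, the events $\{\theta_{a,t}>y\}$ are independent, with probabilities $p_{a,N_{a,t-1}}(y)$. We drop the index $a$ when discussing a single arm of mean $\mu$.

- Let $F_{n,y}$ be the $\mathrm{Bin}(n,y)$ distribution function. The Beta-Binomial identity used in [1, 13] gives
$$(1-y)F_{n,y}(\Sigma_n)\le p_n(y)=F_{n+1,y}(\Sigma_n)\le F_{n,y}(\Sigma_n). \tag{5}$$

- Let $\Phi$ be the standard normal distribution function. Zubkov and Serov [18] proved that $F_{n,y}(k)\ge\Phi\big(\operatorname{sgn}(k/n-y)\sqrt{2n\,d(k/n,y)}\big)$ for $1\le k<n$. Put $D_n(y)=n\,d^+(\hat\mu_n,y)$, $D_0(y)=0$ and $h(u)=(1+\sqrt u)e^u$. Since $\Phi(-r)\ge\Phi'(r)/(1+r)$ for $r\ge0$, and the cases $k\in\{0,n\}$ are immediate, we get
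$$\frac1{p_n(y)}\le\frac{4\,h(D_n(y))}{1-y}. \tag{6}$$

- The maximal form of Chernoff's bound is $\mathbb P(\exists n\ge N:d^+(\hat\mu_n,\mu)\ge s)\le e^{-Ns}$. For $m\ge1$, $u\ge0$ and $\gamma>0$ it implies
$$\mathbb P\Big(\exists n\le m-1:\ D_n(\mu)>u+\gamma\ln\frac m{n+1}\Big)\le Ce^{-u/2}. \tag{7}$$
Indeed, the block $N\le n<2N$ contributes at most $e^{-u/2}\min\{1,(2N/m)^{\gamma/2}\}$, and we sum over the powers of two $N<m$.

## 3 Finite Time Analysis

### 3.1 Sketch of Analysis

Call a round *$y$-low* if all of its samples are at most $y$. Let $L_T(y)$ be the number of $y$-low rounds $t\le T$. Let $U_{a,T}(y)$ be the number of rounds $t\le T$ with $A_t=a$ and $\theta_{a,t}>y$. Then
$$N_{a,T}\le U_{a,T}(y)+L_T(y),\qquad L_T(y)+\sum_iU_{i,T}(y)=T. \tag{8}$$

The usual analyses take $y$ just below $\mu_1$, so that the optimal arm makes low rounds rare. With many arms, the largest sample stays above $\mu_1$ for a long time, and the right level has to be found.

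Heuristically, after $n$ draws the sample of arm $a$ exceeds $y$ with probability about $e^{-nd(\mu_a,y)}$. Its draws should stall when $Te^{-nd(\mu_a,y)}\approx n$, and the draws of all arms must add up to $T$. We therefore define the *level* $y_T\in(\mu_1,1)$ and the numbers $n_a(T)$ by
$$n_a(T)=\nu\big(T,d(\mu_a,y_T)\big),\qquad\sum_{a=1}^Kn_a(T)=T. \tag{9}$$
The solution exists and is unique, because the sum decreases from more than $T$ to $0$ as the level goes from $\mu_1$ to $1$.

The main difficulty is to show that low rounds are rare at a level which no single arm is likely to exceed.

**Proposition 1.** *For $\varepsilon\in(0,1/2]$ there is a constant $C$ such that, if $T\ge CK$ and $T'=(1+\varepsilon)T$, then*
$$\mathbb E[L_T(y_{T'})]\le C\,\frac{n_1(T')^2}T .$$

**Remark.** Before time $T$ there are too few draws to give every arm its allowance $n_i(T')$. Many arms are therefore short of it in every round, and together they keep the largest sample above $y_{T'}$. The proof does not need to know which arms these are.

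**Theorem 2.** *For $\varepsilon\in(0,1/2]$ there is a constant $C=C(\varepsilon,\eta)$ with the following property. For all $K\ge2$, all means in $[0,1-\eta]$, all $T\ge CK$ and every arm $a$, writing $n^\pm=n_a((1\pm\varepsilon)T)$,*
$$(1-\varepsilon)n^--C\Big(1+\frac{(n^-)^2}T\Big)\le\mathbb E[N_{a,T}]\le(1+\varepsilon)n^++C\Big(1+\frac{(n^+)^2}T\Big).$$

The remainders are negligible whenever $1\ll n^\pm\ll T$.

### 3.2 Proof of Theorem 2

We use five lemmas, which are proved in Section 3.5. In all of them $\beta\in(0,1/2]$. The first is an argument of Agrawal and Goyal [2], applied here to every arm.

**Lemma 1.** *Given $\mathcal G$, the expected number of $y$-low rounds $t\ge1$ with $N_{i,t-1}=n$ is at most $1/p_{i,n}(y)-1$.*

The next two concern a single arm of mean $\mu\le1-\eta$ and a level $y\in(\mu,1)$, with $x=d(\mu,y)$.

**Lemma 2.** *(i) The expected number of indices $n$ with $p_n(y)>e^{-(1-\beta)nx}$ is at most $C(1+1/x)$.*

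*(ii) $\mathbb E\big[(U_T(y)-(1+\beta)\nu(T,x))^+\big]\le C(1+1/x)$.*

**Lemma 3.** *There is $m_0=m_0(\beta,\eta)\ge1$ such that, if $m\ge m_0$ and $mx\ge m_0$, then with probability at least $1-\beta$,*
$$\frac1{p_n(y)}\le e^{(1+\beta)mx}\Big(\frac m{n+1}\Big)^\beta\quad\text{for all }0\le n\le m-1.$$

The last two deal with levels close to $\mu_1$.

**Lemma 4.** *Let $\mu_1/2\le z<\mu_1$ and $x=d(z,\mu_1)$.*

*(i) If $nx\ge\delta>0$, then $\mathbb E[1/p_{1,n}(z)-1]\le Ce^{-\eta nx/4}$.*

*(ii) $\mathbb E[L_T(z)]\le(\beta\ln^+(Tx)+C)/x$.*

**Lemma 5.** *Let $\kappa=\beta^2\eta^3/256$. Suppose that $\mu_1<y<1$ and $d(\mu_1,y)\le\kappa\,d(\mu_a,y)$. Then there is $z\in(\mu_a,\mu_1)$ with $z\ge\mu_1/2$ such that*
$$d(\mu_a,z)\ge(1-\beta)\,d(\mu_a,y),\qquad d(z,\mu_1)\ge\kappa\,d(\mu_a,y).$$

For the rest of this section, $\beta=\varepsilon/10$ and $\kappa$ is as in Lemma 5.

**Step 1: Reduction of the upper bound.** Let $T'=(1+\varepsilon)T$, $y=y_{T'}$, $n_i=n_i(T')$ and $x_i=d(\mu_i,y)$. It suffices to prove that
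$$\mathbb E[N_{a,T}]\le(1+5\beta)n_a+C_1\big(1+1/x_a+n_a^2/T\big) \tag{10}$$
for some constant $C_1$. To see this, recall that $1/x_a=n_a/\ln(T'/n_a)$ and set $c=e^{-C_1/\beta}$. If $n_a\le cT$, then $C_1/x_a\le\beta n_a$. Otherwise $N_{a,T}\le T\le n_a^2/(c^2T)$.

**Step 2: The case $x_1>\kappa x_a$.** By (4), $n_1\le n_a/\kappa$. We use (8) at level $y$. Lemma 2(ii) bounds the first term and Proposition 1 bounds the second, which gives (10).

**Step 3: The case $x_1\le\kappa x_a$.** We use (8) at the level $z$ of Lemma 5. By Lemma 2(ii) and (4),
$$\mathbb E[U_{a,T}(z)]\le\frac{1+\beta}{1-\beta}\,n_a+C(1+1/x_a).$$
We have $\kappa x_a\le d(z,\mu_1)\le x_a$ and $\ln^+(Tx_a)\le2W(T'x_a)=2n_ax_a$. Lemma 4(ii), with $\beta\kappa$ in place of $\beta$, therefore gives $\mathbb E[L_T(z)]\le2\beta n_a+C/x_a$. This proves (10), and with it the upper bound.

**Step 4: A level with many low rounds.** For the lower bound we redefine $T'=(1-\varepsilon)T$, and $y,n_i,x_i$ accordingly. Let $B$ be a large constant. Define $y^\circ>\mu_1$ by $T'd(\mu_1,y^\circ)=Be^B$, and put
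$$\bar y=\max(y,y^\circ),\qquad\bar x_i=d(\mu_i,\bar y),\qquad\bar n_i=\nu(T',\bar x_i).$$
Then $\sum_i\bar n_i\le T'$ and $\bar n_i\bar x_i\ge B$, so $\sum_i1/\bar x_i\le T/B$. By (4), $\nu(T,\bar x_i)\le\bar n_i+1/\bar x_i$. Lemma 2(ii) now gives
$$\mathbb E\sum_i\big(U_{i,T}(\bar y)-(1+\beta)\bar n_i\big)^+\le C(K+T/B)\le\beta\varepsilon T/4,$$
provided $B$ and $T/K$ are large enough. Since $(1+\beta)T'\le(1-\varepsilon/2)T$, the identity in (8) and Markov's inequality show that
$$\mathbb P\big(L_T(\bar y)\ge\varepsilon T/4\big)\ge1-\beta.$$

**Step 5: Low rounds force draws of arm $a$.** Let $A$ be a large constant, chosen after $B$. We may assume that $A\le n_a\le T/A$, since otherwise the lower bound is trivial with $C\ge A$. Then $\bar n_a\bar x_a\ge n_ax_a\ge\ln(A/2)$.

We claim that $\bar n_a\ge(1-\beta)n_a$. This is clear if $\bar y=y$. Otherwise $T'\bar x_1=Be^B$ while $T'\bar x_a\ge\ln(A/2)$, so Lemma 5 applies at level $\bar y$ when $A$ is large. It gives $x_a\ge(1-\beta)\bar x_a$, and the claim follows from (4).

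For large $A$, Lemma 3 applies to arm $a$ at level $\bar y$ with $m=(1-2\beta)\bar n_a$. Let $V$ be the number of $\bar y$-low rounds with $N_{a,t-1}\le m-1$. On the event of Lemma 3, Lemma 1 gives
$$\mathbb E[V\mid\mathcal G]\le2m\,e^{(1-\beta)\bar n_a\bar x_a}\le2T'e^{-\beta\bar n_a\bar x_a}\le2T(2/A)^\beta\le\beta\varepsilon T/4,$$
again for large $A$. Hence $V<\varepsilon T/4\le L_T(\bar y)$ with probability at least $1-3\beta$. In that case $N_{a,T}>m-1$. We conclude that $\mathbb E[N_{a,T}]\ge(1-6\beta)n_a-1$. ∎

### 3.3 Proof of Proposition 1

Let $y=y_{T'}$, $n_i=n_i(T')$ and $w_i=n_i/T'=e^{-n_id(\mu_i,y)}$. The weights $w_i$ sum to 1, and $w_1$ is the largest. We must show that $\mathbb E[L_T(y)]\le CTw_1^2$. Put $\beta=\varepsilon/30$ and $m_i=(1-\varepsilon/4)n_i$.

The claim is trivial when $w_1$ exceeds a fixed constant. We may therefore assume that $\ln(1/w_1)\ge2m_0$, so that $m_id(\mu_i,y)\ge m_0$ for all $i$. We also take $T\ge2m_0K/\beta$.

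**Step 1: Good arms carry most of the weight.** Call arm $i$ *good* if $m_i\ge m_0$ and the event of Lemma 3 holds with $m=m_i$. A good arm satisfies
$$p_{i,n}(y)\ge w_i^{1-\varepsilon/4+\beta}\Big(\frac{n+1}{m_i}\Big)^\beta\quad\text{for }n\le m_i-1. \tag{11}$$
The arms with $m_i<m_0$ have total weight at most $2m_0K/T\le\beta$. The others are good independently, each with probability at least $1-\beta$. Let $\Omega\in\mathcal G$ be the event that the good arms have total weight at least $1-3\beta$. Since $\sum_iw_i^2\le w_1$, Hoeffding's inequality gives $\mathbb P(\Omega^c)\le e^{-2\beta^2/w_1}$.

**Step 2: Many good arms are unsaturated.** Adapting the term from [1, 13], call arm $i$ *saturated* in round $t$ if $N_{i,t-1}>m_i-1$. For $t\le T$, the $m_i$ of the saturated arms sum to at most $T+K$. Their total weight is thus at most
$$\frac{1+\beta}{(1-\varepsilon/4)(1+\varepsilon)}\le1-\frac\varepsilon3+\beta.$$
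On $\Omega$, in every round $t\le T$, the good unsaturated arms therefore have total weight at least $\varepsilon/3-4\beta=\varepsilon/5$.

**Step 3: Rounds without a fresh arm.** Call a good arm *fresh* in round $t$ if $N_{i,t-1}+1\le m_iw_i^4$. Suppose that no arm is fresh. By (11), the sample of each good unsaturated arm exceeds $y$ with probability at least
$$w_i^{1-\varepsilon/4+5\beta}=w_i^{1-\varepsilon/12}\ge w_i\,w_1^{-\varepsilon/12}.$$
The samples are conditionally independent. On $\Omega$, such a round is therefore $y$-low with conditional probability at most $\exp(-\frac\varepsilon5w_1^{-\varepsilon/12})$.

**Step 4: Rounds with a fresh arm.** By Lemma 1 and (11), the expected number of $y$-low rounds in which some arm is fresh is at most
$$\sum_i\ \sum_{1\le j\le m_iw_i^4}\frac1{w_i}\Big(\frac{m_i}j\Big)^\beta\le2\sum_im_iw_i^{3-4\beta}\le2T'\sum_iw_i^3\le2T'w_1^2.$$

**Conclusion.** Adding the three contributions,
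$$\mathbb E[L_T(y)]\le Te^{-2\beta^2/w_1}+T\exp\Big(-\frac\varepsilon5w_1^{-\varepsilon/12}\Big)+2T'w_1^2\le CTw_1^2.\qquad∎$$

### 3.4 Proof of Theorem 1

Non-integer times are rounded down. Since $I_a\le\ln(1/\eta)$, we have $K\le CH$.

**Step 1: The suboptimal draws.** Suppose that $T/H\to\infty$. Because $q_a\le1$ and $W(u)\sim\ln u$,
$$G(T):=\sum_{a\ge2}\nu(T,I_a)=H\sum_{a\ge2}q_aW\Big(\frac T{Hq_a}\Big)\sim H\Big(\mathcal E+\ln\frac TH\Big).$$
For $a\ge2$ we have $n_a(T)\le\nu(T,I_a)\le\nu(T,1/H)=o(T)$. We sum the upper bound of Theorem 2 over $a\ge2$ and then let $\varepsilon\to0$. This gives
$$\mathbb E[T-N_{1,T}]\le(1+o(1))\,H\Big(\mathcal E+\ln\frac TH\Big). \tag{12}$$

**Step 2: The optimal arm before $T^*$.** Assume that $\mathcal E\to\infty$, and let $T=cT^*$ with $c<1$. By Step 1, $G(T)\sim T^*$.

Suppose that $d(\mu_1,y_T)/I_2\to0$ along a subsequence. Lemma 5 then gives $I_a\ge(1-o(1))\,d(\mu_a,y_T)$ uniformly in $a\ge2$. By (4), $\sum_{a\ge2}n_a(T)\ge(1-o(1))G(T)$. This eventually exceeds $T$, which is impossible.

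So $d(\mu_1,y_T)/I_2$ is bounded away from 0, and (4) gives $n_1(T)=O(\nu(T^*,I_2))$. This holds for every $c<1$, and $T^*I_2\ge\mathcal E\to\infty$. Theorem 2, with $\varepsilon$ such that $(1+\varepsilon)c<1$, now yields
$$\mathbb E[N_{1,cT^*}]=O\Big(\frac{\ln(T^*I_2)}{I_2}\Big)=o(T^*). \tag{13}$$

**Step 3: Proof of (i).** Letting $c\uparrow1$ in (13) shows that $\mathbb E[N_{1,T^*}]=o(T^*)$. The process $Y_t=t-N_{1,t}$ is nondecreasing, and $\mathbb E[Y_{T^*}]\sim T^*$. For $c>1$, (12) gives $\mathbb E[Y_{cT^*}]\le(1+o(1))T^*$. The maximum in (2) is at most $N_{1,T^*}+(Y_{cT^*}-Y_{T^*})+1$, whose expectation is $o(T^*)$.

**Step 4: Proof of (ii).** Suppose that (2) holds with $\tau\to\infty$ in place of $T^*$. Let $E$ be the event that arm 1 is drawn in at most half of the rounds of $(\tau,2\tau]$. Then $\mathbb P(E)\to0$.

Let $\mathbb P'$ be the law of the algorithm when $\mu_1$ is lowered to $\mu_2$. Arms 1 and 2 are then exchangeable, so $\mathbb P'(E)\ge1/2$. The chain rule and the data-processing inequality for relative entropy give
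$$2\tau I_2\ge d\big(\mathbb P'(E),\mathbb P(E)\big)\ge\tfrac12\ln\frac1{\mathbb P(E)}-\ln2\to\infty.$$

Now suppose that $\mathcal E$ is bounded along a subsequence. Since $q_2$ is the largest proportion, $HI_2=1/q_2\le e^{\mathcal E}$. Hence $\tau/H\to\infty$ along that subsequence. By (12), $\mathbb E[\tau-N_{1,\tau}]=o(\tau)$, whereas (2) gives $\mathbb E[N_{1,\tau}]=o(\tau)$. This is a contradiction. ∎

### 3.5 Proofs of the Lemmas

**Proof of Lemma 1.** Condition on $\mathcal G$ and on a past with $N_{i,t-1}=n$. Let $p=p_{i,n}(y)$, and let $Q$ be the probability that all other samples are at most $y$. The round is low with probability $(1-p)Q$, and arm $i$ is drawn with probability at least $pQ$. The first probability is thus at most $1/p-1$ times the second. Now sum over $t$, noting that the event $\{A_t=i,\,N_{i,t-1}=n\}$ occurs at most once. ∎

**Proof of Lemma 2.** Let $X$ equal $\ln(\mu/y)$ on a success and $J=\ln\frac{1-\mu}{1-y}$ on a failure, so that $\mathbb E[X]=x$. Let $\Lambda_n$ be the sum of these variables over the first $n$ rewards.

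The function $\varphi(u)=e^{-u}-1+u$ is nonnegative, and $\mathbb E[\varphi(X)]\le x$. In particular $\eta(J-1)\le x$. Moreover $u^2e^{-u/2}\le3\varphi(u)$ for $u\le0$, and $u^2\le(2+u)\varphi(u)$ for $u\ge0$. Writing $X^-=\max(-X,0)$, we obtain
$$J\le1+x/\eta,\qquad\mathbb E\big[X^2e^{X^-/2}\big]\le v:=(3+x/\eta)\,x. \tag{14}$$
By Taylor's formula, $\mathbb E[e^{-sX}]\le\exp(-sx+s^2v/2)$ for $0\le s\le1/2$. Taking $s=\beta x/v$ gives
$$\sum_{n\ge1}\mathbb P\big(\Lambda_n<(1-\beta)nx\big)\le\sum_{n\ge1}e^{-n\beta^2x^2/(2v)}\le\frac{2v}{\beta^2x^2}\le C(1+1/x).$$
The likelihood ratio $e^{-\Lambda_n}$ increases with $\Sigma_n$, so $F_{n,y}(\Sigma_n)\le e^{-\Lambda_n}$. Together with (5), this proves (i).

For (ii), let $\nu=\nu(T,x)$ and apply (i) with $\beta/3$. At most $(1+\beta)\nu+1$ draws are made from counts $n<(1+\beta)\nu$. Each exceptional index of (i) accounts for at most one draw. The expected number of remaining draws with a sample above $y$ is at most
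$$Te^{-(1-\beta/3)(1+\beta)\nu x}\le\nu e^{-\beta\nu x/3}\le\frac3{\beta x}.\qquad∎$$

**Proof of Lemma 3.** If $\hat\mu_n<\mu$, then $D_n(y)=\Lambda_n+D_n(\mu)$. Otherwise $D_n(y)\le nx$. By (14) and Kolmogorov's inequality, $\max_{n\le m}(\Lambda_n-nx)\le\sqrt{2mv/\beta}$ with probability at least $1-\beta/2$. We combine this with (7), taking $\gamma=\beta/2$ and $u$ a large constant. With probability at least $1-\beta$,
$$D_n(y)\le mx+\sqrt{2mv/\beta}+C+\frac\beta2\ln\frac m{n+1}\quad\text{for all }n\le m-1.$$
We have $h(u)\le Ce^{(1+\beta/4)u}$, and (14) gives $1/(1-y)\le e^{1+x/\eta}/\eta$. So (6) yields
$$\ln\frac1{p_n(y)}\le\Big(1+\frac\beta4\Big)mx+\beta\ln\frac m{n+1}+C\big(1+x+\sqrt{mv}\big).$$
The last term is at most $Cmx/\sqrt{m_0}$. This is less than $3\beta mx/4$ when $m_0$ is large. ∎

**Proof of Lemma 4.** Write $\mu=\mu_1$ and $p_n=p_{1,n}(z)$.

*(i)* On $\{\hat\mu_n\ge z\}$, (6) gives $1/p_n-1\le(4/\eta)(1-p_n)$. Let $S\sim\mathrm{Bin}(n,z)$ be independent of $\Sigma_n$. By (5), Chernoff's method and (3),
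$$\mathbb E[1-p_n]\le\mathbb P(S\ge\Sigma_n)\le\Big(\sqrt{z\mu}+\sqrt{(1-z)(1-\mu)}\Big)^{2n}\le e^{-n(\sqrt\mu-\sqrt z)^2}\le e^{-\eta nx/4}.$$

Now consider $\{\hat\mu_n<z\}$. For an integer $0\le k\le n\,d(0,z)$, let $u\in[0,z]$ solve $n\,d(u,z)=k$. Then
$$n\,d(u,\mu)=k+nx+n(z-u)\ln\frac{\mu(1-z)}{z(1-\mu)}\ge k+nx+\frac{n(z-u)(\mu-z)}\mu.$$
By (3), $(z-u)^2\ge\eta zk/n$ and $(\mu-z)^2\ge\eta\mu x$. The last term is therefore at least $\frac\eta2\sqrt{k\delta}$. Chernoff's bound gives $\mathbb P(\hat\mu_n<z,\,D_n(z)\ge k)\le e^{-nd(u,\mu)}$, so by (6),
$$\mathbb E\Big[\frac1{p_n};\ \hat\mu_n<z\Big]\le\frac4\eta\,e^{-nx}\sum_{k\ge0}h(k+1)\,e^{-k-\frac\eta2\sqrt{k\delta}}\le Ce^{-nx}.$$

*(ii)* We truncate by a lower confidence bound, as Jin et al. do in [12]. Let $m=\delta/x$, with $\delta\in(0,1]$ to be chosen. If $m\ge T$, then $L_T(z)\le1/x$, so assume that $m<T$. We apply Lemma 1 to arm 1.

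Consider first the indices $n>m-1$. Those with $n\ge1$ have $nx\ge\delta/2$, and $n=0$ contributes at most $1/\eta$. Since $x\le\ln(1/\eta)$, part (i) bounds their total contribution by $C/x$.

There are further indices only if $m\ge1$. In that case let $\Omega\in\mathcal G$ be the complement of the event in (7), with $\gamma=1$ and $u=2\ln(T/m)$. On $\Omega$, for $n\le m-1$, we have $D_n(z)\le D_n(\mu)\le2\ln\frac T{n+1}$. Then (6) gives
$$\frac1{p_n}\le M_n:=\frac8\eta\Big(\frac T{n+1}\Big)^4.$$
Also $p_n\ge\eta F_{n,\mu}(\Sigma_n)$ by (5), and $\mathbb P(F_{n,\mu}(\Sigma_n)\le r)\le r$ for all $r>0$. Hence $\mathbb E[1/p_n;\Omega]\le1+(\ln M_n)/\eta$.

We sum over $n\le m-1$, using $\sum_{j\le m}\ln(T/j)\le m(1+\ln(T/m))$. We then add $T\,\mathbb P(\Omega^c)$, which by (7) is at most an absolute constant times $m$. This gives
$$\mathbb E[L_T(z)]\le C_2\,\frac\delta x\Big(1+\ln\frac{Tx}\delta\Big)+\frac Cx,$$
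where $C_2$ depends only on $\eta$. Choose $\delta=\min(1,\beta/C_2)$. ∎

**Proof of Lemma 5.** We have $d(\mu_1,y)\ge\eta\ln\frac1{1-y}-\ln2\ge\eta\,d(\mu_a,y)-\ln2$. If $y>1-\eta/2$, then also $d(\mu_1,y)\ge\eta^2/2$. These two bounds give $d(\mu_a,y)\le3\eta^{-3}d(\mu_1,y)$, contrary to the hypothesis. So $y\le1-\eta/2$.

Let $g=y-\mu_a$, $\gamma=\beta\eta/4$ and $z=y-\gamma g$. Then $z>\mu_a$ and $z\ge\mu_1/2$. Since $\kappa=\eta\gamma^2/16$, (3) gives
$$\frac{g^2}{2y}\le d(\mu_a,y)\le\frac{2g^2}{\eta y},\qquad(y-\mu_1)^2\le2y\kappa\,d(\mu_a,y)\le\frac{\gamma^2g^2}4.$$
Thus $\mu_1-z\ge\gamma g/2$, and $d(z,\mu_1)\ge\gamma^2g^2/(8y)\ge\kappa\,d(\mu_a,y)$. Finally, by convexity of $d(\mu_a,\cdot)$,
$$d(\mu_a,y)-d(\mu_a,z)\le\frac{\gamma g^2}{y(1-y)}\le\beta\,d(\mu_a,y).\qquad∎$$

## 4 Consequences

We first apply the criterion of Theorem 1 to an example. Let $\mu_{j+1}=\frac12-\frac14(j/K)^\alpha$ for $0\le j<K$, with $\alpha>0$ fixed and $K\to\infty$. Up to bounded factors, $q_{j+1}$ is proportional to $j^{-2\alpha}$. There is therefore a cutoff exactly when $\alpha\le1/2$. In particular, evenly spaced means have none.

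When the gaps are bounded below, we can evaluate the sum (1), for every exponent $b$.

**Corollary 1.** *Fix $b\in(0,1)$ and $\Delta>0$. If $K\to\infty$ with $\mu_1-\mu_2\ge\Delta$, then*
$$\sum_{t\ge1}\mathbb P(N_{1,t}\le t^b)\sim T^*\sim\sum_{a\ge2}\frac{\ln K}{d(\mu_a,\mu_1)}.$$

**Proof.** Here $H$ has order $K$ and $\mathcal E=\ln K+O(1)$. By (13), $\mathbb E[N_{1,cT^*}]=O(\ln K)$ for every $c<1$. By Markov's inequality, the summand tends to 1 uniformly on $[\delta T^*,cT^*]$ for every $\delta>0$. This gives the lower bound.

For the upper bound, fix $\beta\in(0,1/2]$ and let $z=\mu_1-\beta\eta\Delta^2$. The integrand in (3) is at most $1/\eta$, so $d(\mu_a,z)\ge(1-\beta)I_a$ for $a\ge2$. Lemmas 1 and 4(i), with the bound $p_{1,n}(z)\ge\eta^{n+1}$ for small $n$, give $\mathbb E[L_\infty(z)]=O(1)$.

Put $\rho=(1+\beta)/(1-\beta)^2$. Suppose that $N_{a,s-1}\ge\rho\ln s/I_a$ and that this count is not an exceptional index of Lemma 2(i). Then $\theta_{a,s}>z$ has conditional probability at most $s^{-1-\beta}$, which is summable. So there is a random variable $Z$ with $\mathbb E[Z]=O(K)$ such that
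$$t-N_{1,t}\le\rho H\ln t+Z\quad\text{for all }t.$$
Let $\rho'>\rho$. For large $K$ and $t\ge\rho'T^*$, the event $N_{1,t}\le t^b$ forces $Z\ge\frac12(1-\rho/\rho')t$. These values of $t$ contribute $O(\mathbb E[Z])=o(T^*)$ to the sum. Finally, $\rho'$ can be taken arbitrarily close to 1. ∎

Well before the cutoff, the allocation is that of the play-the-winner rule [17], run cyclically: stay on an arm until it fails, then move to the next.

**Corollary 2.** *If $T/K\to\infty$ and $T/(K\ln K)\to0$, then, uniformly over the arms,*
$$\mathbb E[N_{a,T}]\sim T\,\frac{(1-\mu_a)^{-1}}{\sum_i(1-\mu_i)^{-1}}.$$

**Proof.** Let $x_a=d(\mu_a,y_T)$ and $\ell=\ln\frac1{1-y_T}$. Since $n_K(T)\le T/K$, we have $W(Tx_K)\ge\ln K$ and $\ell\ge x_K\ge K\ln K/T\to\infty$. Hence $x_a=(1-\mu_a)\ell+O(1)$ and $W(Tx_a)=W(Tx_K)+O(1)$. It follows that $(1-\mu_a)n_a(T)\sim W(Tx_K)/\ell$ uniformly in $a$.

So $n_a(T)$ has the stated asymptotics, and is of order $T/K$. The same holds at the horizons $(1\pm\varepsilon)T$, and Theorem 2 concludes. ∎

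Finally, let $\bar{\mathcal R}(T)=\sum_a\Delta_an_a(T)$.

**Corollary 3.** *For $\varepsilon>0$ there is $C=C(\varepsilon,\eta)$ such that, for all $K$, all $T$ and all means in $[0,1-\eta]$ with smallest positive gap $\Delta$,*
$$\big|\mathcal R(T)-\bar{\mathcal R}(T)\big|\le\varepsilon\,\bar{\mathcal R}(T)+C\big(K+\min\{\sqrt T,1/\Delta\}\big).$$

**Proof.** We first show that $\bar{\mathcal R}(T)/T$ is nonincreasing. Let $T'>T$, $y=y_T$ and $y'=y_{T'}$. Since $n_a(T)/T=\nu(1,Td(\mu_a,y))$, we have $y'<y$. The share of arm $a$ increases from $T$ to $T'$ exactly when $d(\mu_a,y)/d(\mu_a,y')>T'/T$.

This ratio increases with $\mu_a$. Indeed, divide the integrands in (3) by $y'-\mu_a$. The factor $(s-\mu_a)^+/(y'-\mu_a)$ increases with $\mu_a$ for $s>y'$, and is nonincreasing for $s<y'$. So weight moves from worse arms to better ones, which proves the claim.

The corollary is trivial for $T<CK$. Otherwise we multiply the bounds of Theorem 2 by $\Delta_a$ and sum. By the claim, the main terms lie between $(1-\varepsilon)^2\bar{\mathcal R}(T)$ and $(1+\varepsilon)^2\bar{\mathcal R}(T)$.

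For arms with $n^\pm\le\varepsilon T/C$, the quadratic remainder is at most $\varepsilon n^\pm$. The other arms satisfy $2\Delta_a^2\le d(\mu_a,y_{(1\pm\varepsilon)T})\le C'/T$ for some constant $C'$. Their counts sum to at most $2T$, so their quadratic remainders contribute at most a constant times $\min\{\sqrt T,1/\Delta\}$. Rescaling $\varepsilon$ completes the proof. ∎

For a fixed problem, $y_T\to\mu_1$ and $\bar{\mathcal R}(T)\sim\sum_{a:\Delta_a>0}\Delta_a\ln T/I_a$. This recovers the asymptotic optimality proved in [13] when $\mu_1<1$.

At moderate horizons the two expressions differ considerably. For the ten-armed problem simulated in [13], at $T=20000$, solving (9) gives $\bar{\mathcal R}(T)\approx83$, against about $173$ for the Lai and Robbins term. This is consistent with the regrets below the asymptotic bound reported there, although our constants are too large to certify the comparison.

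## 5 Discussion

We have shown that the initial neglect of the optimal arm ends abruptly, at time $H\mathcal E$, precisely when $\mathcal E$ diverges. Until then, Thompson Sampling explores as though it were facing an arm of mean $y_T>\mu_1$, and it treats the true optimal arm as one more suboptimal arm. As the level approaches $\mu_1$, the other arms can absorb only about $T^*$ draws, and the excess goes to the optimal arm. The mechanism resembles condensation in preferential attachment with fitness [3].

The factor $\mathcal E$ is a feature of the algorithm. When the gaps exceed a known constant, $O(K)$ draws suffice to identify the optimal arm with any fixed confidence [6], whereas $T^*$ has order $K\ln K$. A related entropy, taken over dyadic groups of gaps rather than over individual arms, was introduced by Chen and Li [4] for best-arm identification.

Several questions remain open. Theorem 1 concerns cumulative counts, and gives neither $\mathbb P(A_t=1)$ at a single round nor the width of the transition. Our constants also deteriorate as $\mu_1\to1$. Finally, the proof of Proposition 1 uses the Bernoulli model only through Lemma 3, so other exponential families are a natural next case.
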